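\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Speed of Bayesian Predictors\\ for Arbitrary Families of Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sequence is revealed one symbol at a time, and its law is known only to lie in a given
family $\C$. The task is to forecast the conditional distribution of its future. Ryabko proved that if
some predictor converges in total variation under every member of $\C$, then so does a Bayes mixture
over $\C$. We show that this theorem preserves no rate of convergence, and we determine exactly how much
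is lost. Suppose that some predictor has expected error $O(r_n)$. Then a Bayesian predictor with error
$O(s_n)$ is guaranteed to exist if and only if
$$
\sum_n \frac{r_n-r_{n+1}}{s_n}<\infty .
$$
The criterion is the same for discrete and for arbitrary priors, and for the expected and the almost
sure error of the mixture. The loss occurs even among exchangeable binary processes: for each
$\alpha\in(0,1/2)$ there is a family on which Laplace's rule has error $O(n^{-\alpha})$, while no prior on
the family achieves $O(n^{-\alpha}\log n)$. When only the next symbol is forecast, the loss can be a factor
of $n\log n$. In contrast, changing the prior at fixed times attains the minimax error of every family up to an
absolute constant.
\end{abstract}

\section{Introduction}
Let $x_1,x_2,\dots$ take values in a finite set $\X$ and be drawn from an unknown member $\mu$ of a known
family $\C$ of probability measures on $\X^\infty$. Having seen $x_1,\dots,x_n$, a predictor announces a
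distribution for the rest of the sequence. Its error is the total variation distance between this forecast
and the true conditional distribution. Ryabko \cite[Theorem~2]{R10} proved, with no assumption on $\C$, that
if the error of some predictor vanishes under every $\mu\in\C$, then the same is true of a mixture of countably
many members of $\C$. The weights of the mixture can even be chosen freely. This leaves open how fast the
error of the mixture vanishes. The question of this work is whether a well chosen prior on $\C$ can keep up
with the best predictor and, if it cannot, how far behind it must fall.

The {\bf motivation} is that Ryabko's theorem invites one to restrict the search for a predictor to the
choice of a prior, so one should know what the restriction costs. The question of choosing the weights for
good behaviour at finite times is raised in \cite[Section~3]{R10}. There is also reason to expect the cost
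to be negligible. For cumulative Kullback--Leibler (KL) divergence it is known to be a small additive term,
and for total variation at any single time it is, as we shall see, at most a constant factor.

{\bf Prior work.}
Convergence in total variation is equivalent to absolute continuity of the true measure with respect to the
predictor \cite{BD62,KL94}. This links Ryabko's theorem to the theorem of Halmos and Savage on dominated
families \cite{HS49}, and it leads to several descriptions of the families for which convergence is possible
\cite{R10,R11,R20}. Absolute continuity says nothing about speed. Rates at which Bayesian opinions merge have
been obtained for particular priors; see \cite{CL23} and the references there. The minimax error at a fixed time
is closely related to Le~Cam's insufficiency \cite{LC74}. We know of no earlier comparison of the total
variation rates of Bayesian and unrestricted predictors for arbitrary families.

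The closest quantitative results concern the expected cumulative KL divergence $d_n$. Discrete mixtures attain
$d_n=o(n)$ whenever this is possible \cite[Theorem~3]{R10}, and they attain the minimax asymptotic average loss in
general \cite{R17}. Moreover, for every $\C$ and every predictor $\rho$, some discrete mixture $\nu$ satisfies
$d_n(\mu,\nu)\le d_n(\mu,\rho)+O(\log n)$ for all $\mu\in\C$ \cite{R18}. The lower bound in \cite{R18} shows that
the additive term cannot be a constant that is uniform in $\mu$; it uses different measures at different times.
Bayesian predictors can be far from optimal when the true law lies outside $\C$ \cite{R16}. Here the true law always
lies in $\C$. In nonparametric model selection, van Erven, Gr\"unwald and de~Rooij \cite{EGR12} showed how
switching between models over time avoids a logarithmic factor that standard Bayesian model averaging can lose.
Our Theorem~\ref{th:switch} uses the same remedy.

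{\bf The results.}
For positive non-increasing sequences $r$ and $s$ that tend to $0$, put
\begin{equation}\label{eq:S}
S(r,s):=\sum_{n\ge1}\frac{r_n-r_{n+1}}{s_n}.
\end{equation}
If some predictor has expected error $O(r_n)$ on $\C$ and $S(r,s)<\infty$, then a discrete mixture has error
$o(s_n)$, in expectation and almost surely (Theorem~\ref{th:up}). Conversely, for every $r$ there is a
family on which the fair coin has expected error at most $5r_n$, while for every prior and every $s$ with
$S(r,s)=\infty$ some member of the family makes the Bayesian error exceed every constant multiple of $s_n$
(Theorem~\ref{th:low}). Indeed, most members do so, in the sense of Baire category. For almost sure errors two measures
suffice (Theorem~\ref{th:as}).

Since $S(r,r)=\infty$ for every $r$, no rate survives the passage to Bayesian predictors. The table gives
three instances, with $\epsilon>0$ arbitrary. The lower bound in the second row holds within exchangeable
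processes when $\alpha<1/2$ (Theorem~\ref{th:exch}). The third row is a case of Theorem~\ref{th:hor}.
\begin{center}
\begin{tabular}{llll}
forecast & some predictor attains & some prior attains & every prior may miss\\ \hline
whole future & $2^{-n}$ & $n^{1+\epsilon}2^{-n}$ & $n2^{-n}$\\
whole future & $n^{-\alpha}$, $\alpha>0$ & $n^{-\alpha}\log^{1+\epsilon}n$ & $n^{-\alpha}\log n$\\
next symbol & $n^{-\alpha}$, $\alpha>1$ & $n^{1-\alpha}\log^{1+\epsilon}n$ & $n^{1-\alpha}\log n$
\end{tabular}
\end{center}

We then show that the loss comes from keeping one prior forever. For every family, a predictor that changes
its prior at fixed times is within a factor of $24$ of the minimax error $R_n$ at all times
(Theorem~\ref{th:switch}). A fixed prior can be guaranteed the error $O(\phi(R_n))$ exactly when
$\int_0^1du/\phi(u)<\infty$ (Corollary~\ref{c:osg}). For KL divergence, on the other hand, the additive logarithm in the
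capacity bound of \cite[Theorem~7]{R10} cannot be removed by any predictor (Theorem~\ref{th:kl}).

Section~\ref{s:pre} sets up the notation. Section~\ref{s:ba} proves the criterion~(\ref{eq:S}) and illustrates it on
countable, finite and exchangeable families. Section~\ref{s:opt} compares predictors with the minimax
error, and Section~\ref{s:disc} lists some remaining questions.

\section{Preliminaries}\label{s:pre}
We write $x_{1..n}$ for $x_1,\dots,x_n$, $[x]$ for the set of infinite sequences that begin with the word $x$,
and $\mu(x)$ for $\mu([x])$. Logarithms are binary and families are non-empty. A measure {\em charges} a word if it
gives it positive probability, and a family charges a word if one of its members does. For a signed measure $\sigma$, let
$\|\sigma\|$ be half the total mass of $|\sigma|$. Thus $\|\mu-\rho\|=\sup_A|\mu(A)-\rho(A)|$ for probability measures.

A {\em predictor} $\rho$ specifies a distribution of the next symbol after every word. It therefore defines, for every word
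$x$, a probability measure $\rho(\cdot|x)$ concentrated on $[x]$. A {\em Bayesian predictor over $\C$} is a measure
$\nu=\int\mu\,dW(\mu)$, where the prior $W$ is a probability on $\C$, equipped with the sigma-field generated by
the maps $\mu\mapsto\mu(A)$. It is {\em discrete} if $W$ is concentrated on a countable set. Its forecasts after words
that it does not charge may be defined in any way; our results hold for every such choice.

The errors we consider are
$$
v(\mu,\rho,x):=\|\mu(\cdot|x)-\rho(\cdot|x)\|,\qquad V_n(\mu,\rho):=\E_\mu\, v(\mu,\rho,x_{1..n}).
$$
For $l>n$, define $V_{n,l}$ in the same way with both conditional measures restricted to the first $l$ symbols,
and put $V_{n,\infty}:=V_n$. So $V_{n,n+1}$ is the expected error on the next symbol, and $V_{n,l}\uparrow V_n$ as
$l\to\infty$. The minimax error at time $n$ is
$$
R_n=R_n(\C):=\inf_\rho\sup_{\mu\in\C}V_n(\mu,\rho).
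$$

\begin{definition}
A {\em rate} is a positive non-increasing sequence $r=(r_n)_{n\ge1}$ that tends to $0$. A predictor $\rho$
{\em predicts $\C$ at rate $r$} if $V_n(\mu,\rho)=O(r_n)$ for every $\mu\in\C$. It does so {\em uniformly} if the
implied constant does not depend on $\mu$.
\end{definition}
Sequences such as $n^{-\alpha}\log n$ are made into rates by changing finitely many terms.

\begin{lemma}\label{l:basic}
Let $\rho$ be a predictor and $\mu$ a measure.
\begin{itemize}
\item[(i)] $V_{n,l}(\sum_kw_k\mu_k,\rho)\le\sum_kw_kV_{n,l}(\mu_k,\rho)$ for every countable mixture and all $n<l\le\infty$.
\item[(ii)] $V_l(\mu,\rho)\le2V_n(\mu,\rho)$ for $l\ge n$, and
$\mu\big(\sup_{l\ge n}v(\mu,\rho,x_{1..l})>\epsilon\big)\le2V_n(\mu,\rho)/\epsilon$.
\item[(iii)] If $n=k_1<k_2<\dots$ is an infinite sequence, or a finite one whose last term is $\infty$, then
$V_n(\mu,\rho)\le\sum_iV_{k_i,k_{i+1}}(\mu,\rho)$.
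\end{itemize}
\end{lemma}
\begin{proof}
For a bounded stopping time $\tau$, let $P_\tau\sigma:=\sum_x\sigma(x)\rho(\cdot|x)$, where the sum is over the words at
which $\tau$ stops. The operator $P_\tau$ is linear and does not increase the norm. Since these words have
disjoint cylinders, $\E_\mu v(\mu,\rho,x_{1..\tau})=\|\mu-P_\tau\mu\|$. Likewise, $V_{n,l}(\mu,\rho)$ is the norm of
$\mu-P_n\mu$ restricted to the first $l$ symbols. This gives (i).

If $\tau\ge n$, then $P_\tau P_n=P_n$, so
$$
\|\mu-P_\tau\mu\|\le\|\mu-P_n\mu\|+\|P_\tau(P_n\mu-\mu)\|\le2V_n(\mu,\rho).
$$
The choice $\tau=l$ gives the first part of (ii). For the second, stop at the first time in $[n,l]$ at which $v>\epsilon$,
or at $l$ if there is none. Then apply Markov's inequality and let $l\to\infty$.

For (iii), put $P_\infty\mu:=\mu$. The measures $P_{k_i}\mu$ and $P_{k_{i+1}}\mu$ both follow $\rho$ after time $k_{i+1}$. Their
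distance is therefore that of their restrictions to $k_{i+1}$ symbols, which is $V_{k_i,k_{i+1}}(\mu,\rho)$.
As $P_{k_i}\mu$ agrees with $\mu$ on the first $k_i$ symbols, the triangle inequality bounds every
$V_{n,k_i}(\mu,\rho)$ by the sum in (iii). The supremum of these quantities is $V_n(\mu,\rho)$.
\end{proof}

A rate $r$ divides time into {\em epochs} $[n_j,t_j]$, during each of which it falls by less than a half:
\begin{equation}\label{eq:ep}
n_1:=1,\qquad m_j:=r_{n_j},\qquad n_{j+1}:=\min\{n:r_n\le m_j/2\},\qquad t_j:=n_{j+1}-1 .
\end{equation}
We have $t_j\ge n_j\ge j$ and $m_{j+1}\le m_j/2$. Also $m_j/2<r_n\le m_j$ throughout the $j$th epoch, so that
\begin{equation}\label{eq:tail}
\sum_{j:\,t_j\ge n}m_j\le4r_n .
\end{equation}

\begin{lemma}\label{l:series}
For any rates $r$ and $s$, \ $S(r,s)\le\sum_jm_j/s_{t_j}\le8S(r,s)$. In particular, $S(r,r)=\infty$.
\end{lemma}
\begin{proof}
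The terms of~(\ref{eq:S}) with $n$ in the $j$th epoch add up to at most $m_j/s_{t_j}$. The terms with
$t_j\le n\le t_{j+1}$ add up to at least $(r_{t_j}-m_{j+2})/s_{t_j}\ge m_j/(4s_{t_j})$, and each $n$ lies in at most two
such ranges. The last claim follows from $m_j\ge r_{t_j}$.
\end{proof}

\section{Rates of fully nonparametric Bayes predictors}\label{s:ba}
We first construct a prior when $S(r,s)$ is finite. We then show that every prior can fail when it is infinite,
and finish with examples.

\subsection{What a prior can achieve}
\begin{theorem}\label{th:up}
Suppose that $\rho$ predicts a family $\C$ at rate $r$, and let $s$ be a rate with $S(r,s)<\infty$. Then there is a discrete
Bayesian predictor $\nu$ over $\C$ such that, for every $\mu\in\C$,
$$
V_n(\mu,\nu)=o(s_n)\qquad\text{and}\qquad v(\mu,\nu,x_{1..n})=o(s_n)\quad\mu\text{-a.s.}
$$
If $\rho$ predicts $\C$ uniformly at rate $r$, then $\sup_{\mu\in\C}V_n(\mu,\nu)=o(s_n)$.
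\end{theorem}

The idea is as follows. If $\mu$ has weight $w$ in $\nu$, then the triangle inequality gives
\begin{equation}\label{eq:dom}
V_n(\mu,\nu)\le V_n(\mu,\rho)+\E_\mu v(\nu,\rho,x_{1..n})\le V_n(\mu,\rho)+\frac1wV_n(\nu,\rho).
\end{equation}
A large family has too many members for each of them to receive a useful weight. The next lemma shows
that, at any one time, a single weight buys essentially the bound~(\ref{eq:dom}) for a whole family. We will then spend one
weight on each epoch. Adding a component to a mixture can spoil its forecasts at other times, so all the
components have to be chosen together. We do this with the map from Nash's proof of the existence of
equilibria \cite{N51}. Passing by a fixed point from a bound on average to a bound for every member is also the principle behind
Ky Fan's inequality \cite{F72} and Levin's neutral measure \cite{L76}.

\begin{lemma}\label{l:fix}
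Let $\rho$ be a predictor. For each $i$ in a finite or countable set, let $\C_i$ be a family, $k_i$ a time, and
$\epsilon_i,w_i$ positive numbers, with $w:=1-\sum_iw_i>0$. Let $\gamma$ be a measure that charges every word charged by
some $\C_i$. Then there are finite mixtures $\nu_i$ of members of $\C_i$ such that $\nu:=w\gamma+\sum_iw_i\nu_i$ satisfies
$$
V_{k_i}(\mu,\nu)\le V_{k_i}(\mu,\rho)+\frac1{w_i}V_{k_i}(\nu,\rho)+\epsilon_i\qquad\text{for all $i$ and all }\mu\in\C_i .
$$
\end{lemma}
\begin{proof}
Since $\X^{k_i}$ is finite, there is a finite set $F_i\subset\C_i$ such that every member of $\C_i$ is within
$\epsilon_i$ of a member of $F_i$ in total variation on the first $k_i$ symbols. Let $p=(p_i)$ range over the product of the
simplices of probability distributions on the sets $F_i$. This product is compact and convex. Put
$$
\nu^p:=w\gamma+\sum_iw_i\sum_{\mu\in F_i}p_i(\mu)\mu,\qquad
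G_i(\mu,p):=\E_\mu v(\nu^p,\rho,x_{1..k_i})\quad(\mu\in\C_i).
$$
The map $p\mapsto\nu^p$ is continuous in norm, because the $w_i$ are summable. The expectation $G_i(\mu,p)$ is a
finite sum over words $x$ with $\nu^p(x)\ge w\gamma(x)>0$, so it is continuous in $p$. Define
$$
\bar G_i(p):=\sum_{\mu\in F_i}p_i(\mu)G_i(\mu,p),\quad
\xi_i(\mu,p):=\max\{G_i(\mu,p)-\bar G_i(p),0\},\quad
\Xi_i(p):=\sum_{\mu\in F_i}\xi_i(\mu,p).
$$
Replace every coordinate $p_i(\mu)$ by $(p_i(\mu)+\xi_i(\mu,p))/(1+\Xi_i(p))$. This is a continuous map of a non-empty compact
convex subset of a locally convex space into itself. By the Schauder--Tychonoff theorem it has a fixed point $p$.

At this point $\xi_i(\mu,p)=p_i(\mu)\Xi_i(p)$ for all $i$ and all $\mu\in F_i$. For each $i$, some $\mu$ with $p_i(\mu)>0$ has
$G_i(\mu,p)\le\bar G_i(p)$, and this forces $\Xi_i(p)=0$. Hence $G_i(\mu,p)\le\bar G_i(p)$ for all $\mu\in F_i$.
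As $0\le v\le1$, we get $G_i(\mu,p)\le\bar G_i(p)+\epsilon_i$ for all $\mu\in\C_i$.

Set $\nu_i:=\sum_{\mu\in F_i}p_i(\mu)\mu$, so that $\nu=\nu^p\ge w_i\nu_i$. Then
$\bar G_i(p)=\E_{\nu_i}v(\nu,\rho,x_{1..k_i})\le V_{k_i}(\nu,\rho)/w_i$.
Finally, $V_{k_i}(\mu,\nu)\le V_{k_i}(\mu,\rho)+G_i(\mu,p)$ by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Write $K(\sigma):=\sup_nV_n(\sigma,\rho)/r_n$. This function is finite on $\C$ and, by Lemma~\ref{l:basic}(i), convex under countable mixtures.

{\em Step 1: the prior.}
For each word charged by $\C$, choose a member of $\C$ that charges it. Let $\gamma$ be a mixture of the chosen measures,
with positive weights that decrease fast enough to make $K(\gamma)$ finite. (It plays the part of the regularizer in \cite{R10}.)

By Lemma~\ref{l:series}, the series $\sum_jm_j/s_{t_j}$ converges. Divide each term by the square root of the tail that starts
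with it, and normalize. This gives weights $\omega_j>0$ with
\begin{equation}\label{eq:om}
\sum_j\omega_j=1,\qquad \frac{m_j}{\omega_js_{t_j}}\to0 .
\end{equation}
Apply Lemma~\ref{l:fix} with one index for each pair $(j,k)$ of positive integers such that $\{\mu\in\C:K(\mu)\le k\}$ is non-empty.
Give this index that family, the time $n_j$, the tolerance $m_j$ and the weight $2^{-k-1}\omega_j$. The resulting $\nu$ is a discrete
Bayesian predictor over $\C$, and $K(\nu)\le K(\gamma)+\sum_kk2^{-k-1}<\infty$.

{\em Step 2: the expected error.}
Let $\mu\in\C$ with $K(\mu)\le k$, and let $n$ lie in the $j$th epoch. Lemma~\ref{l:basic}(ii) and Lemma~\ref{l:fix} give
$$
\frac{V_n(\mu,\nu)}{s_n}\le\frac{2V_{n_j}(\mu,\nu)}{s_{t_j}}
\le2\Big(k+\frac{2^{k+1}K(\nu)}{\omega_j}+1\Big)\frac{m_j}{s_{t_j}} .
$$
The right-hand side tends to $0$ by~(\ref{eq:om}), and it depends on $\mu$ only through $k$.

{\em Step 3: the almost sure error.}
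Let $K(\sigma)<\infty$ and $\epsilon>0$. By Lemma~\ref{l:basic}(ii), the $\sigma$-probability that
$v(\sigma,\rho,x_{1..n})>\epsilon s_n$ for some $n$ in the $j$th epoch is at most $2K(\sigma)m_j/(\epsilon s_{t_j})$.
These bounds are summable, so $v(\sigma,\rho,x_{1..n})=o(s_n)$ $\sigma$-a.s.\ by the Borel--Cantelli lemma.
Apply this to $\sigma=\mu$ and to $\sigma=\nu$. The conclusion for $\nu$ also holds $\mu$-a.s. Indeed, if $\nu(A)=0$, then
$\nu(A|x)=0$ for every word $x$ charged by $\mu$, whence $\mu(A)\le V_n(\mu,\nu)\to0$. The triangle inequality completes the proof.
\end{proof}

\subsection{What no prior can achieve}
Let $\beta$ denote the fair coin, that is, the uniform i.i.d.\ measure on $\{0,1\}^\infty$.

\begin{theorem}\label{th:low}
For every rate $r$ there is a family $\C$ of binary processes, convex and compact in total variation, such that
$V_n(\mu,\beta)\le5r_n$ for all $\mu\in\C$ and all $n$, while every Bayesian predictor $\nu$ over $\C$ has the following properties.
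\begin{itemize}
\item[(i)] $\sup_{\mu\in\C}V_n(\mu,\nu)/r_n\to\infty$.
\item[(ii)] For every rate $s$ with $S(r,s)=\infty$, we have $\limsup_nV_{n,n+1}(\mu,\nu)/s_n=\infty$ for all $\mu$ in a dense
$G_\delta$ subset of $\C$.
\end{itemize}
\end{theorem}

In (ii) the true measure does not change with $n$. Moreover, the Bayesian predictor is judged only on the next symbol, whereas
the fair coin is judged on the whole future.

The construction assigns a region of $\X^\infty$ to each epoch. In the $j$th region all members of the family share an irregular
component of mass $m_j$, which is small enough to be ignored. Members differ in how much regular mass they add to each
region. A mixture necessarily contains all the irregular components. Once it observes the $j$th region, it overrates the
irregular component there by a factor of about $1/q_j$, where $q_j$ is the prior weight devoted to that region. The $q_j$
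are summable, so these factors must be large.

We describe the construction in a form that we will use three times. Let $j$ range over the integers $j\ge j_0$, where $j_0\ge1$. Take
disjoint measurable sets $A_0$ and $A_j$, a probability measure $\sigma_0$ on $A_0$, and probability measures $\sigma_j,\chi_j$
on $A_j$. Take positive numbers $m_j,a_j$ with
\begin{equation}\label{eq:cond}
a_j\to0,\qquad\sum_jm_j/a_j<\infty,\qquad\sum_jm_j+\sup_ja_j\le1 .
\end{equation}
Given the first two conditions, the third holds for all large $j_0$. For $p$ in the set
$\Delta:=\{(p_j):p_j\ge0,\ \sum_jp_j\le1\}$ define
\begin{equation}\label{eq:mup}
\mu_p:=\sum_j(m_j\chi_j+a_jp_j\sigma_j)+\Big(1-\sum_j(m_j+a_jp_j)\Big)\sigma_0,\qquad\C:=\{\mu_p:p\in\Delta\}.
\end{equation}
Let $e_j\in\Delta$ be the $j$th unit vector, and put
$$
\Phi_j(p,q):=\frac{m_j|p_j-q_j|}{q_j+m_j/a_j}.
$$
The category argument in the next lemma is in the spirit of Freedman \cite{F65}. Here, however, the prior is arbitrary and
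only the true measure is generic.

\begin{lemma}\label{l:cat}
The family~(\ref{eq:mup}) is convex and compact in total variation, and every Bayesian predictor over it equals $\mu_q$ for some
$q\in\Delta$. If $z_j>0$ and $\sum_jm_j/z_j=\infty$, then for each $q\in\Delta$ we have
$\limsup_j\Phi_j(p,q)/z_j=\infty$ for all $\mu_p$ in a dense $G_\delta$ subset of $\C$.
\end{lemma}
\begin{proof}
The set $\Delta$ is compact in the product topology. The map $p\mapsto\mu_p$ is affine. It is continuous because $a_j\to0$, and injective
because $\mu_p(A_j)=m_j+a_jp_j$. So it is a homeomorphism onto $\C$. Integrating~(\ref{eq:mup}) with respect to a prior gives
$\mu_q$, where $q_j$ is the prior mean of $p_j$.

The numbers $M_j:=m_j/\big(z_j(q_j+m_j/a_j)\big)$ are unbounded, since $\sum_j(q_j+m_j/a_j)<\infty$ while $\sum_jm_j/z_j=\infty$.
The set $U_N:=\{p\in\Delta:M_j|p_j-q_j|>N\text{ for some }j\ge N\}$ is open. It is also dense. Given $p\in\Delta$ and $\epsilon\in(0,1)$,
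choose $j\ge N$ with $q_j<\epsilon/2$ and $M_j>2N/\epsilon$; then $(1-\epsilon)p+\epsilon e_j\in U_N$.
By Baire's theorem, $\bigcap_NU_N$ is a dense $G_\delta$ set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
{\em Step 1: the family.}
Let $u_j$ consist of $\lfloor\log j\rfloor+1$ zeros followed by the binary expansion of $j$. None of these words is a prefix of another,
and $|u_j|=2\lfloor\log j\rfloor+2\le j/2$ for $j\ge20$. Take $m_j$ and $t_j$ from~(\ref{eq:ep}), and let $a_j:=m_{\lceil j/2\rceil}$.
Then $m_j/a_j\le2^{-\lfloor j/2\rfloor}$, so~(\ref{eq:cond}) holds for some $j_0\ge20$. Note that $t_j\ge j\ge|u_j|$.
Use~(\ref{eq:mup}) with $A_0:=[1]$, $A_j:=[u_j]$ and
\begin{equation}\label{eq:tree}
\sigma_0:=\beta(\cdot|A_0),\qquad\sigma_j:=\beta(\cdot|A_j),\qquad\chi_j:=\beta(\cdot|A_j,\ x_{t_j+1}=1).
\end{equation}

{\em Step 2: the error of the fair coin.}
We have $V_n(\sigma_0,\beta)=0$ for $n\ge1$, $V_n(\sigma_j,\beta)=0$ for $n\ge|u_j|$, and $V_n(\chi_j,\beta)=0$ for $n>t_j$.
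If $|u_j|>n$, then $j/2>n$, so that $a_j\le m_n\le r_n$. By Lemma~\ref{l:basic}(i) and~(\ref{eq:tail}),
$$
V_n(\mu_p,\beta)\le\sum_{j:\,t_j\ge n}m_j+\sum_{j:\,|u_j|>n}a_jp_j\le5r_n .
$$

{\em Step 3: the error of a mixture.}
By Lemma~\ref{l:cat}, $\nu=\mu_q$ for some $q$. The words of length $t_j$ that begin with $u_j$ have total $\mu_p$-probability $m_j+a_jp_j$.
After each of them, $\mu_p$ gives the symbol $1$ probability $\frac12+\frac12m_j/(m_j+a_jp_j)$, and similarly for $\mu_q$. Therefore
\begin{equation}\label{eq:one}
V_{t_j,t_j+1}(\mu_p,\mu_q)\ge\frac{m_j+a_jp_j}2\left|\frac{m_j}{m_j+a_jp_j}-\frac{m_j}{m_j+a_jq_j}\right|=\frac12\Phi_j(p,q).
\end{equation}
Statement (ii) now follows from Lemma~\ref{l:series} and Lemma~\ref{l:cat} with $z_j=s_{t_j}$.
For (i), let $n$ lie in the $j$th epoch, $j\ge j_0$. By Lemma~\ref{l:basic}(ii) and~(\ref{eq:one}),
$$
\frac{V_n(\mu_{e_j},\nu)}{r_n}\ge\frac{V_{t_j}(\mu_{e_j},\nu)}{2m_j}\ge\frac{1-q_j}{4(q_j+m_j/a_j)},
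$$
and the right-hand side tends to infinity with $j$.
\end{proof}

The almost sure part of Theorem~\ref{th:up} is sharp as well. This remains so even if the given predictor converges almost
surely as fast as we like.

\begin{theorem}\label{th:as}
Let $r,s,\delta$ be rates with $S(r,s)=\infty$. There are two measures $\mu^0,\mu^1$ on $\{0,1,2\}^\infty$ and a predictor $\rho$
such that, for $i=0,1$,
$$
V_n(\mu^i,\rho)=O(r_n)\qquad\text{and}\qquad v(\mu^i,\rho,x_{1..n})\le\delta_n\ \text{ for all large $n$, $\mu^i$-a.s.,}
$$
while for every Bayesian predictor $\nu$ over $\{\mu^0,\mu^1\}$ there is an $i$ such that
$\limsup_nv(\mu^i,\nu,x_{1..n})/s_n=\infty$ with $\mu^i$-probability at least $1/2$.
\end{theorem}
Taking $r=s$, we see that an almost sure rate for $\rho$ alone guarantees no rate at all for Bayesian predictors.

\begin{proof}
{\em Step 1: small events that occur infinitely often.}
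By Lemma~\ref{l:series}, the series $\sum_j\min\{1,m_j/s_{t_j}\}$ diverges. Dividing its terms by its partial sums, we obtain
$L_j\in(0,1]$ with $\sum_jL_j=\infty$ and $L_j=o(m_j/s_{t_j})$. Let $J:=\{j:L_j\ge2^{-j}\}$; the sum over $J$ still diverges.
Place closed arcs of lengths $L_j$, $j\in J$, end to end around the circle $\mathbb R/\mathbb Z$. They cover every point infinitely often.
Let $E_j$ be the set of binary words of length $t_j$ whose closed dyadic intervals meet the arc with index $j$. Every binary sequence then has
$x_{1..t_j}\in E_j$ for infinitely many $j\in J$, and $2^{-t_j}|E_j|\le L_j+2^{1-t_j}\le3L_j$.

{\em Step 2: the measures and the predictor.}
Let $\chi_j$ output a uniformly chosen word of $E_j$, then the symbol $2$, and then fair bits. Put $\chi:=c\sum_{j\in J}m_j\chi_j$, where
$c$ is the normalizer. This measure charges both one-symbol words $0$ and $1$, so we can define
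$$
\mu^i:=\tfrac12\beta(\cdot|x_1=i)+\tfrac12\chi(\cdot|x_1=1-i).
$$
Decreasing $\delta$ if necessary, assume that it is strictly decreasing and that $\delta_n\le\min\{r_n,1\}$. Let the first forecast of $\rho$ be uniform.
After a word of length $n\ge1$, let $\rho$ give the symbol $2$ probability $\delta_n-\delta_{n+1}$ and split the rest equally. If $x_1=i$, or if a $2$ has already appeared,
then $\mu^i$ continues with fair bits, and so $v(\mu^i,\rho,x_{1..n})\le\delta_n$. One of these two cases eventually holds $\mu^i$-a.s.
By~(\ref{eq:tail}), the probability that neither holds at time $n$ is $O(r_n)$. This proves the claims about $\rho$.

{\em Step 3: the error of a mixture.}
Choose $i$ such that $\mu^i$ has prior weight $w\le1/2$. On $[i]$ we have $\nu=w\beta+\frac{1-w}2\chi(\cdot|x_1=i)$.
Let $x\in E_j$ begin with $i$. The first term gives $x$ mass at most $2^{-t_j}$. The second gives it mass at least
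$\chi(x)/4\ge cm_j2^{-t_j}/(12L_j)$. After $x$, a future $2$ is certain under the second term and impossible under $\mu^i$. Hence
$$
v(\mu^i,\nu,x)\ge\tfrac12\min\{1,\ cm_j/(12L_j)\}.
$$
Divided by $s_{t_j}$, this tends to infinity. It applies infinitely often along every binary sequence that begins with $i$, and these
sequences have $\mu^i$-probability $1/2$.
\end{proof}

{\noindent\bf Example: countable families.}
Let $\rho$ predict $\{\mu_1,\mu_2,\dots\}$ at rate $r$, and choose positive weights with $\sum_kw_kK(\mu_k)<\infty$, where $K$ is as in the proof of
Theorem~\ref{th:up}. By~(\ref{eq:dom}), the mixture predicts the family at rate $r$ too. So the family in Theorem~\ref{th:low}(ii) has to be uncountable.
The uniform rate, however, is already lost on the countable family $\{\mu_{e_j}:j\ge j_0\}$, as the proof of (i) shows.

\medskip
{\noindent\bf Example: finite families.}
If $\C$ has $M$ members, then by~(\ref{eq:dom}) and Lemma~\ref{l:basic}(i) the uniform prior has expected error at most $(M+1)R_n$ for all $n$.
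In the worst case, optimizing the weights does not improve the order of this factor. Take $M$ of the measures $\mu_{e_j}$ from the proof of
Theorem~\ref{th:low}, with indices so large that $m_j/a_j\le1/M$. Any prior gives one of them weight $q_j\le1/M$, and then~(\ref{eq:one}) yields
$$
V_{t_j}(\mu_{e_j},\nu)\ge\frac{M-1}4\,m_j\ge\frac{M-1}{20}\,R_{t_j}.
$$

{\noindent\bf Example: exchangeable processes.}
The family in Theorem~\ref{th:low} treats the times $t_j$ specially, but the phenomenon does not depend on this. Let $B_\theta$ be the
i.i.d.\ binary measure under which $1$ has probability $\theta$. For a probability density $f$ on $[0,1]$, let
$B_f:=\int B_\theta f(\theta)\,d\theta$. These processes are exchangeable, and hence stationary. The uniform density gives Laplace's predictor $\lambda$.

\begin{theorem}\label{th:exch}
For every $\alpha\in(0,1/2)$ there is a convex compact family $\C$ of processes of the form $B_f$ which $\lambda$ predicts uniformly at rate
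$n^{-\alpha}$, and which has the following property. For every Bayesian predictor $\nu$ over $\C$ and every rate $s$ with
$\sum_nn^{-1-\alpha}/s_n=\infty$, we have $\limsup_nV_n(\mu,\nu)/s_n=\infty$ for all $\mu$ in a dense $G_\delta$ subset of $\C$.
\end{theorem}
Thus a forecaster who knows a set of densities containing the true one, and puts any hyperprior on it, can be slower than one who ignores
this knowledge and uses Laplace's rule. By Theorem~\ref{th:up}, the condition on $s$ is exact.

\begin{proof}
{\em Step 1: a formula for the error.}
The parameter $\theta$ is almost surely the limiting frequency of ones. So the total variation distance between two forecasts equals that between
the two posterior distributions of $\theta$. With $b_k(\theta):=\binom nk\theta^k(1-\theta)^{n-k}$, this gives
\begin{equation}\label{eq:post}
V_n(B_f,B_g)=\frac12\sum_{k=0}^n\int_0^1|f(\theta)-c_kg(\theta)|\,b_k(\theta)\,d\theta,\qquad c_k:=\frac{\int fb_k}{\int gb_k}.
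\end{equation}
Take $g=1$. Let $\theta$ be uniform and let $k$ be binomial with parameters $n$ and $\theta$. Then
$$
V_n(B_f,\lambda)=\tfrac12\E\big|f(\theta)-\E(f(\theta)|k)\big|\le\E|f(\theta)-f(k/n)|,
$$
by the triangle inequality and Jensen's inequality. By Chebyshev's inequality, a fixed point $y$ lies between $\theta$ and $k/n$ (inclusive) with probability at most
$\int\min\{1,1/(4n(\theta-y)^2)\}\,d\theta\le2/\sqrt n$. So if $f$ is a right-continuous step function whose jumps have total size $T(f)$, then
\begin{equation}\label{eq:bv}
V_n(B_f,\lambda)\le2T(f)/\sqrt n .
\end{equation}

{\em Step 2: the family.}
Put $m_j:=4^{-\alpha j}$ and $a_j:=j^{-2}$, and let $j_0$ be large. Choose disjoint intervals $I_j\subset[1/4,3/4)$, closed on the left and open on the right,
whose lengths are powers of $2$ with $j^{-2}/2<|I_j|\le j^{-2}$. Cut $I_j$ into cells of the same form and of length $2^{-j-2}$, numbered $1,2,\dots$ from left to right.
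Their number is even. Let $f_j$ be the uniform density on $I_j$, let $g_j$ be the uniform density on the union of its even-numbered cells, and let $f_0$
be the uniform density on $I_0:=[0,1/4)$. Use~(\ref{eq:mup}) with $\sigma_0=B_{f_0}$, $\sigma_j=B_{f_j}$ and $\chi_j=B_{g_j}$. Here $A_j$ is the set of sequences whose
limiting frequency of ones lies in $I_j$.

We have $T(f_0)\le8$, $T(f_j)\le4j^2$ and $T(g_j)=2^{j+3}$. By Lemma~\ref{l:basic}(i) and~(\ref{eq:bv}),
$$
V_n(\mu_p,\lambda)\le\sum_j4^{-\alpha j}\min\Big\{1,\frac{2^{j+4}}{\sqrt n}\Big\}+\frac{24}{\sqrt n}=O(n^{-\alpha}).
$$
For the last step, split the sum at $2^j=\sqrt n$ and use $2\alpha<1$.

{\em Step 3: the error of a mixture.}
Let $f$ and $g$ be the mixing densities of $\mu_p$ and $\mu_q$, and let $n=4^j$. Write $P:=a_jp_j$, $Q:=a_jq_j$ and $m:=m_j$. Let $\theta$ lie in an odd-numbered
cell of $I_j$, and let $\theta':=\theta+2^{-j-2}$. At the points $\theta,\theta'$ the function $|I_j|f$ takes the values $P,P+2m$, and $|I_j|g$ takes the values $Q,Q+2m$.
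For every real $c$,
\begin{multline*}
|P-cQ|+|P+2m-c(Q+2m)|\ge\Big|P-cQ-\frac Q{Q+2m}\big(P+2m-c(Q+2m)\big)\Big|\\
=\frac{2m|P-Q|}{Q+2m}\ge\Phi_j(p,q).
\end{multline*}
The KL divergence between the binomial laws with parameters $\theta$ and $\theta'$ is at most $n(\theta-\theta')^2/(\theta'(1-\theta'))\le1/3$ nats.
By Pinsker's inequality, $\sum_k\min\{b_k(\theta),b_k(\theta')\}\ge1/2$. Now pair $\theta$ with $\theta'$ in~(\ref{eq:post}). The odd-numbered cells have total length $|I_j|/2$, so
$$
V_{4^j}(\mu_p,\mu_q)\ge\frac12\cdot\frac{|I_j|}2\cdot\frac12\cdot\frac{\Phi_j(p,q)}{|I_j|}=\frac18\Phi_j(p,q).
$$
The terms $n^{-1-\alpha}/s_n$ with $4^{j-1}<n\le4^j$ add up to at most $4^{1+\alpha}m_j/s_{4^j}$. Hence $\sum_jm_j/s_{4^j}=\infty$, and
Lemma~\ref{l:cat} applies with $z_j=s_{4^j}$.
\end{proof}

{\noindent\bf Example: finite horizons.}
If both predictors are judged only on the next $h_n$ symbols, the loss becomes polynomial. For $h_n=\lceil n^\eta\rceil$ it is a factor of about $n^{1-\eta}\log n$.

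\begin{theorem}\label{th:hor}
Let $0\le\eta<1$, $h_n:=\lceil n^\eta\rceil$ and $\kappa:=\alpha+\eta>1$.
\begin{itemize}
\item[(i)] Suppose that $V_{n,n+h_n}(\mu,\rho)=O(n^{-\alpha})$ for every $\mu\in\C$, and let $s$ be a rate with $\sum_nn^{-\kappa}/s_n<\infty$.
Then some discrete Bayesian predictor $\nu$ over $\C$ has $V_n(\mu,\nu)=o(s_n)$ for every $\mu\in\C$.
\item[(ii)] There is a family $\C$ with $\sup_{\mu\in\C}V_{n,n+h_n}(\mu,\beta)=O(n^{-\alpha})$ such that, for every Bayesian predictor $\nu$ over $\C$ and every rate $s$ with
$\sum_nn^{-\kappa}/s_n=\infty$, some $\mu\in\C$ has $\limsup_nV_{n,n+1}(\mu,\nu)/s_n=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
{\em (i)} Let $k_1:=n$ and $k_{i+1}:=k_i+h_{k_i}\le2k_i$. Then $k_i^{-\alpha}\le2^\kappa\sum_{k_i\le t<k_{i+1}}t^{-\kappa}$.
By Lemma~\ref{l:basic}(iii), $\rho$ predicts $\C$ at the rate $r_n=n^{1-\kappa}$. Since $r_n-r_{n+1}\le(\kappa-1)n^{-\kappa}$, Theorem~\ref{th:up} applies.

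{\em (ii)} Use~(\ref{eq:mup}) and~(\ref{eq:tree}) with $t_j:=j$, $m_j:=j^{-\kappa}$ and $a_j:=j^{(1-\kappa)/2}$. These satisfy~(\ref{eq:cond}) for some $j_0\ge20$.
If $|u_j|\le n$, then $V_{n,n+h_n}(\chi_j,\beta)=0$ unless $n\le j<n+h_n$. Hence
$$
V_{n,n+h_n}(\mu_p,\beta)\le h_nn^{-\kappa}+\sum_{j:\,|u_j|>n}(m_j+a_jp_j).
$$
The first term is at most $2n^{-\alpha}$. The second is exponentially small in $n$, uniformly in $p$, because $|u_j|>n$ implies $j>2^{n/2-1}$.
The claim follows from~(\ref{eq:one}) and Lemma~\ref{l:cat} with $z_j=s_j$.
\end{proof}

\section{Characterizing the optimal rates}\label{s:opt}
So far we have compared mixtures with a given predictor. We now compare with the minimax error, whose definition allows a different predictor for each $n$.

\subsection{Total variation}
If $R_n=0$ for some $n$, then any two members of $\C$ have the same conditional distribution after each word of length $n$ that they both charge. In that case any
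discrete mixture that charges all the words charged by $\C$ makes no error from time $n$ on. We set this case aside.

\begin{theorem}\label{th:switch}
Let $\C$ be any family with $R_n>0$ for all $n$. There is a predictor $\rho^*$, which follows one discrete Bayesian predictor over $\C$ after another
and changes between them at deterministic times, such that
$$
\sup_{\mu\in\C}V_n(\mu,\rho^*)\le24R_n\qquad\text{for all }n .
$$
\end{theorem}
\begin{proof}
Fix $n$ and $\epsilon\in(0,1)$, and take $\rho$ with $\sup_{\mu\in\C}V_n(\mu,\rho)\le R_n+\epsilon$. Apply Lemma~\ref{l:fix} with a single index, whose family is $\C$,
time is $n$, tolerance is $\epsilon$ and weight is $1-\epsilon$. For $\gamma$ take a discrete mixture over $\C$ that charges all the words charged by $\C$.
By Lemma~\ref{l:basic}(i), $V_n(\nu,\rho)\le R_n+\epsilon$. So the bound of Lemma~\ref{l:fix} is at most $(R_n+\epsilon)(1+1/(1-\epsilon))+\epsilon$, which tends to $2R_n$ as $\epsilon\to0$.
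In particular, there is a discrete Bayesian predictor $\nu^{(n)}$ with $\sup_{\mu\in\C}V_n(\mu,\nu^{(n)})\le3R_n$.

Let $k_1:=1$, and let $k_{i+1}$ be the first $n>k_i$ with $R_n\le R_{k_i}/2$. If there is none, put $k_{i+1}:=\infty$ and stop. After a word whose length lies in
$[k_i,k_{i+1})$, let $\rho^*$ use the next-symbol forecast of $\nu^{(k_i)}$. For the first symbol let it use $\nu^{(1)}$. For $k_i\le n<k_{i+1}$ and $\mu\in\C$,
parts (ii) and (iii) of Lemma~\ref{l:basic} give
$$
V_n(\mu,\rho^*)\le2\sum_{l\ge i}V_{k_l,k_{l+1}}(\mu,\nu^{(k_l)})\le6\sum_{l\ge i}R_{k_l}\le12R_{k_i}\le24R_n .
$$
\end{proof}

Thus the minimax rate is always attained. For the family of Theorem~\ref{th:low} it is attained by no Bayesian predictor. The next statement gives the exact price of a fixed prior.

\begin{corollary}\label{c:osg}
Let $\phi:(0,1]\to(0,\infty)$ be non-decreasing, with $\phi(u)\to0$ as $u\to0$. If $\int_0^1du/\phi(u)<\infty$, then every family with $0<R_n\to0$ has a discrete
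Bayesian predictor $\nu$ with $\sup_{\mu\in\C}V_n(\mu,\nu)=o(\phi(R_n))$. If the integral diverges, then there is such a family for which every Bayesian predictor
$\nu$ has $\limsup_nV_n(\mu,\nu)/\phi(R_n)=\infty$ for some $\mu\in\C$.
\end{corollary}
\begin{proof}
Suppose that the integral is finite. Let $r_n:=\min_{l\le n}R_l$ and $s_n:=\phi(r_n)$. By Lemma~\ref{l:basic}(ii), $r_n\le R_n\le2r_n$, so $\rho^*$ predicts $\C$ uniformly at rate $r$.
Also $S(r,s)\le\int_0^1du/\phi(u)$ and $s_n\le\phi(R_n)$. Now apply Theorem~\ref{th:up}.

For the converse, apply Theorem~\ref{th:low} with $r_n:=2^{-n}/5$ and $s_n:=\phi(2^{-n})$. Then
$10S(r,s)=\sum_n2^{-n}/\phi(2^{-n})\ge\int_0^1du/\phi(u)=\infty$. The family has $R_n>0$ by the remark before Theorem~\ref{th:switch}. It has $R_n\le2^{-n}$, so that $\phi(R_n)\le s_n$.
\end{proof}

\subsection{KL divergence}
Let $d_n(\mu,\rho):=\E_\mu\log\big(\mu(x_{1..n})/\rho(x_{1..n})\big)$ and $C_n:=\inf_\rho\sup_{\mu\in\C}d_n(\mu,\rho)$. This minimax value is the channel capacity of $\C$
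restricted to $n$ symbols. Theorem~7 of \cite{R10} gives a single predictor with $d_n\le C_n+O(\log n)$, by mixing over $n$ predictors that are nearly optimal at time $n$.
With weights proportional to $2^{-\psi_n}$, the same proof gives $d_n\le C_n+\psi_n+O(1)$ whenever $\sum_n2^{-\psi_n}<\infty$.

Unlike the loss in Section~\ref{s:ba}, this one cannot be avoided by giving up Bayesian predictors. The argument is the familiar count of the cost of making a code self-delimiting
(cf.\ \cite{E75}). We repeat it on successive blocks, so that a single measure incurs the cost infinitely often.

\begin{theorem}\label{th:kl}
Let $\sum_n2^{-\psi_n}=\infty$; for instance, let $\psi_n=\log n$. There is a family $\C$ of deterministic sequences over $\{0,1,2\}$ such that for every predictor $\rho$ some
$\mu\in\C$ satisfies $\limsup_n\big(d_n(\mu,\rho)-C_n-\psi_n\big)=\infty$.
\end{theorem}
\begin{proof}
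Choose $0=N_0<N_1<\dots$ such that $\sum_{N_i<n\le N_{i+1}}2^{-\psi_n}\ge2^i3^{N_i}$. Let $\C$ consist of the sequences that, on each block $(N_i,N_{i+1}]$, read as a word over
$\{1,2\}$ followed by zeros; either part may be empty. At a time $n=N_i+l$ in such a block there are at most $3^{N_i}2^{l+1}$ possible prefixes. The uniform distribution on them shows that
$C_n\le N_i\log3+l+1$.

Given $\rho$, we build the sequence block by block. Suppose that its prefix $y$ of length $N_i$ has been chosen. Let $\pi_l$ be the $\rho(\cdot|y)$-probability that the first zero of the next block
is at its $l$th position. Since $\sum_l\pi_l\le1$, there is a time $n=N_i+l$ in the block with $\pi_l\le2^{-\psi_n-i}3^{-N_i}$. For some $u\in\{1,2\}^{l-1}$, the continuation $u0$ has conditional probability
at most $2^{1-l}\pi_l$. Append $u$ and fill the block with zeros. The measure $\mu$ concentrated on the resulting sequence satisfies
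$$
d_n(\mu,\rho)\ge l-1+\psi_n+i+N_i\log3\ge C_n+\psi_n+i-2 ,
$$
and there is such an $n$ for every $i$.
\end{proof}

\section{Discussion}\label{s:disc}
The two Bayesian theorems of \cite{R10} have parallel statements, but their quantitative forms differ. In cumulative KL divergence, a prior weight $w$ costs an additive
$\log(1/w)$. In total variation it can cost a factor $1/w$, and each halving of the error may require a weight of its own. The criterion $S(r,s)<\infty$ says that these weights fit
into one prior. When they do not, the faster predictors have to leave the convex hull of the model, even though the model is correct.

Several questions remain. The prior in Theorem~\ref{th:up} comes from a fixed point, and it would be useful to have a direct construction for structured families. Our criterion
describes the worst family with a given rate; we do not have a description of the individual families on which some prior is rate-optimal. Theorem~\ref{th:exch} stops short of
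the rate $n^{-1/2}$ in~(\ref{eq:bv}), and we do not know whether a logarithm can be lost against Laplace's rule at that rate. Finally, we have not tried to find the best constant in
Theorem~\ref{th:switch}.

\end{document}
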